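\documentclass[11pt,letterpaper]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\fg}{\mathfrak g}
\newcommand{\fa}{\mathfrak a}
\newcommand{\fn}{\mathfrak n}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\wG}{\widetilde G}

\begin{document}
\title{On Necessary and Sufficient Conditions for Damping-Induced\\
Self-Recovery in Mechanical Systems on Lie Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Viscous damping can bring the unactuated variables of a mechanical system back to
their starting point once the actuated variables stop. Chang and Jeon gave
sufficient conditions for this self-recovery under Abelian symmetry and left the
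non-Abelian case open. This paper treats any connected Lie group and any $C^1$
damping force that is linear in the group velocity and independent of the actuated
variables. We prove that self-recovery occurs from every rest position, for every
invariant Lagrangian obeying their inertia bounds, if and only if the universal
cover of the group is a vector group or a group of dilations and translations, and
the damping is the Hessian of a strictly convex function divided by an explicit
factor. We then consider a single system whose actuators can supply momentum in
every direction, with uniformly positive but possibly nonsymmetric damping. It
recovers after all maneuvers of finite duration if and only if a certain one-form
is closed, and we classify the simply connected groups on which a symmetric damping
of this kind exists. For a spacecraft with three independent rotors, no damping in
our class produces recovery after all maneuvers.
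\end{abstract}

\section{Introduction}

Many multibody systems are steered through their internal joints alone, while their
overall position and orientation are unactuated. If the Lagrangian is invariant
under changes of these unactuated variables, the associated momentum is conserved
\cite{MaRa}, and a movement of the joints generally leaves a permanent
displacement. Viscous friction can erase this displacement. A person on a damped
swivel stool who spins a wheel and later brakes it is carried back to the original
heading. The effect was shown by Ruina \cite{Ru}, and it was proved for one cyclic
variable by Chang and Jeon \cite{CJ1}, who named it damping-induced self-recovery.

The closest work to ours is \cite{CJ2}, which concerns several cyclic variables
$x\in\R^r$. Its main theorem \cite[Theorem 2.3]{CJ2} assumes that the damping matrix
is the Hessian of a function $U_\mu$, that the only critical point $x_e$ of $U_\mu$
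is a minimum, and that $U_\mu-U_\mu(x_e)$ and $\|dU_\mu\|$ stay away from zero at
infinity. It concludes that $x(t)\to x_e$ on the corresponding momentum level
whenever the actuated velocities tend to zero and the inertia obeys uniform bounds.
No converse is given, and non-Abelian symmetry, in particular a spacecraft with
internal rotors, is left for future study. Later papers extend the effect to
diffusion and to a cylinder in a viscous fluid \cite{CJ3,CJ4,KGB}. Eldering and
Jacobs \cite{EJ} point out that a net displacement can arise from shape-dependent
damping or from non-commutativity. We know of no earlier characterization of
self-recovery on a general Lie group.

This paper gives such a characterization. Theorem~\ref{thm:level} first extends the
theorem of \cite{CJ2} to Lie groups, under weaker hypotheses. Our main result,
Theorem~\ref{thm:main}, then determines all groups and all linear damping forces on
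them for which recovery holds from every rest position and for every Lagrangian. On
$\R^r$ they are exactly the Hessians of strictly convex functions. In each dimension
$r\ge2$ exactly one non-Abelian group qualifies, and no growth condition is needed
on it. A particular Lagrangian may recover under more general forces.
Theorems~\ref{thm:positive} and~\ref{thm:rayleigh} describe them when the damping is
uniformly positive and the actuators can supply momentum in every direction.

Several ingredients are borrowed. The damping-added momentum and its use in a
Lyapunov argument come from \cite{CJ1,CJ2}. The passage from the absence of closed
transversals to integrability is a form of Carath\'eodory's argument in
thermodynamics \cite{Ca}. The Lie algebras in Theorem~\ref{thm:main} form Milnor's
special class \cite{Mi}. Those in Theorem~\ref{thm:rayleigh} are the cyclic metric
Lie algebras, whose classification is due to \cite{GGO,ABB}. What is new is their
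role in self-recovery.

\section{Main Results}

Let $G$ be a connected Lie group of dimension $r\geq1$, with Lie algebra $\fg$ and
universal cover $\wG$. We fix an inner product on $\fg$ and use it to identify
$\fg^*$ with $\fg$. Tangent vectors and covectors on $G$ and $\wG$ are measured in
the resulting left-invariant metric, which is complete. The left and right translates
of $\eta\in\fg$ to $g$ are written $g\eta$ and $\eta g$. The letters $C,C_1,\dots$
denote positive constants.

\subsection{Equations of Motion and Damping-Added Momenta}

The configuration space is $G\times S$, where the shape space $S$ is a Riemannian
manifold. Write $\xi=g^{-1}\dot g$. We assume the following.
\begin{itemize}
\item[A1)] The Lagrangian is
\[
L=\tfrac12\langle I(y)\xi,\xi\rangle+\langle B(y)\dot y,\xi\rangle
+\tfrac12m(y)(\dot y,\dot y)-V(y),
\]
with $C^2$ coefficients and positive definite kinetic energy. The pair $(S,L)$ is
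called a \emph{system}.
\item[A2)] The shape $y\in S$ is fully actuated.
\item[A3)] The only external force on the group variable is $-k_g(\,\cdot\,,\dot g)$,
where the \emph{damping} $k$ is a $C^1$ field of bilinear forms on $G$.
\end{itemize}
Neither symmetry nor positivity of $k$ is assumed. Define a $\fg^*$-valued one-form
$\kappa$ and matrices $K_g$ by
\[
\langle\kappa(v),\eta\rangle=k(\eta g,v)\quad(v\in T_gG),\qquad
\langle K_g\zeta,\eta\rangle=k(g\eta,g\zeta).
\]
Put $w=B(y)\dot y$. The body momentum is $p=I\xi+w$, and the spatial momentum $J$ is
defined by $p=\Ad_g^*J$. The forced Noether theorem gives
\begin{equation}\label{eom}
I\xi=\Ad_g^*J-w,\qquad \dot J=-\kappa(\dot g).
\end{equation}
Equivalently, for each fixed $\eta\in\fg$,
\begin{equation}\label{body}
\langle\dot p,\eta\rangle=\langle p,[\xi,\eta]\rangle-k(g\eta,\dot g).
\end{equation}
By A2), the Euler--Lagrange equation for $y$ only specifies the control that
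produces a given shape trajectory. We therefore regard $y(t)$ as the input of
\eqref{eom}.

Following \cite{CJ2}, call a $C^2$ curve $y:[0,\infty)\to S$ \emph{admissible} if
$\dot y(t)\to0$ and there are $c_1,c_2,c_3>0$ with
\[
c_1\Id\preceq I(y(t))\preceq c_2\Id,\qquad \|B(y(t))\|\le c_3\qquad(t\ge0).
\]
In that case $w(t)\to0$. A \emph{maneuver} is an admissible curve with
$\dot y(0)=0$. It is \emph{finite} if it is eventually constant. A system
\emph{recovers} along a maneuver if, for every $g_0\in G$, the solution with
$g(0)=g_0$ and $\dot g(0)=0$ exists for all $t\geq0$ and satisfies $g(t)\to g_0$ and
$\xi(t)\to0$. The damping $k$ is \emph{self-recovering} if every system recovers
along every maneuver. A system is \emph{fully coupled} if $B(y_0)$ is onto for at
least one $y_0\in S$.

The damping and the motions lift to $\wG$, where we keep the same notation. Recovery
on $\wG$ implies recovery on $G$. If $d\kappa=0$, then $\kappa=dh$ for a $C^2$ map
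$h:\wG\to\fg^*$. For $\mu\in\fg^*$ we then set
\[
f_\mu(g)=\Ad_g^*(h(g)-\mu),\qquad
\theta_\mu(g\eta)=\langle f_\mu(g),\eta\rangle .
\]
Thus $\theta_\mu$ is a $C^2$ one-form, with
$\theta_\mu(\eta g)=\langle h(g)-\mu,\eta\rangle$ and $\|\theta_\mu\|=\|f_\mu\|$. At
a zero $g$ of $f_\mu$, the derivative of $f_\mu$ in the direction $g\zeta$ is
$K_g\zeta$.

\begin{lemma}\label{lem:integral}
Suppose that $d\kappa=0$. Then the damping-added momentum $J+h(g)$ is constant along
each motion, and it equals $h(g(0))$ for a motion that starts from rest. On the level
$J+h(g)=\mu$, equations \eqref{eom} reduce to
\begin{equation}\label{first}
I\xi=-f_\mu(g)-w .
\end{equation}
If $y$ is admissible, then with $c_4=1/(2c_2)$ and $c_5=c_2/(2c_1^2)$,
\begin{equation}\label{descent}
\theta_\mu(\dot g)\le-c_4\|\theta_\mu\|^2+c_5\|w\|^2,\qquad
\|\xi\|\le(\|\theta_\mu\|+\|w\|)/c_1 .
\end{equation}
\end{lemma}
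\begin{proof}
The first assertions follow from \eqref{eom}. By \eqref{first},
$\theta_\mu(\dot g)\le-\|f_\mu\|^2/c_2+\|f_\mu\|\|w\|/c_1$. Young's inequality gives
the first estimate, and the second is immediate.
\end{proof}

For a fully coupled system, recovery is impossible without this first integral.

\begin{lemma}\label{lem:closed}
If a fully coupled system recovers along every finite maneuver, then $d\kappa=0$,
and $h:\wG\to\fg^*$ is locally injective and open.
\end{lemma}
\begin{proof}
Fix $g_*\in G$, and let $D$ be the closed unit ball about $g_*$. We claim that there
is $\delta\in(0,1)$ such that every piecewise smooth path $\gamma$ in $D$ of length
less than $\delta$ with $\int_\gamma\kappa=0$ is closed.

Parametrize $\gamma$ smoothly on $[0,1]$ so that it is constant near both ends. Put
$\xi=\gamma^{-1}\dot\gamma$ and $J(t)=-\int_0^t\kappa(\dot\gamma)$. With $B^+$ a
$C^2$ right inverse of $B$ in a small chart about $y_0$, solve
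\[
\dot y=B^+(y)\bigl(\Ad_\gamma^*J-I(y)\xi\bigr),\qquad y(0)=y_0 .
\]
In the chart we have $\|\dot y\|\le C(\delta+\|\xi\|)$, so $y$ travels at most
$2C\delta$. For small $\delta$ it therefore exists on $[0,1]$. Near both ends,
$J$, $\xi$ and $\dot y$ vanish. Extending $y$ and $\gamma$ by constants gives a finite
maneuver and its motion from rest. Recovery forces $\gamma(1)=\gamma(0)$, which
proves the claim.

Let $N$ be a normal ball about $g_*$ of radius less than $\delta/4$. Let $\sigma_g$
be the radial path from $g_*$ to $g\in N$, and put
$\hat h(g)=\int_{\sigma_g}\kappa$. The claim, applied to $\sigma_g$ reversed and
followed by $\sigma_{g'}$, shows that $\hat h$ is injective. By invariance of domain,
$\hat h$ is open, so $\hat h(N)$ is a neighborhood of $0$. Hence every sufficiently
short loop at $g_*$ has integral $\hat h(g)$ for some $g\in N$. The reversed loop
followed by $\sigma_g$ has integral zero, so $g=g_*$, and the loop has integral zero.
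Stokes' theorem gives $d\kappa=0$ at $g_*$. Since $g_*$ is arbitrary, $\kappa$ is
closed, and $h$ agrees locally with the maps $\hat h$ up to constants.
\end{proof}

\subsection{Self-Recovery on One Momentum Level}

\begin{theorem}[Self-Recovery on One Level]\label{thm:level}
Let $d\kappa=0$ and $\mu\in\fg^*$. Suppose that $\theta_\mu$ has a single zero
$g_e\in\wG$ and that $\theta_\mu=\lambda\,dU$, where $\lambda>0$ is continuous and
$U:\wG\to[0,\infty)$ is a proper $C^1$ function with $U(g_e)=0$. Suppose also that
there are $\epsilon>0$ and $s_j\to\infty$ such that $\|\theta_\mu\|\ge\epsilon$ on
each set $\{U=s_j\}$. Then every motion on $[0,\infty)$ that lies on the level $\mu$
and has admissible $y$ satisfies $g(t)\to g_e$ and $\xi(t)\to0$.
\end{theorem}
\begin{proof}
Choose $t_0$ so that $c_5\|w\|^2<c_4\epsilon^2$ for $t\ge t_0$, and then
$s_j>U(g(t_0))$. By \eqref{descent}, after time $t_0$ the motion cannot leave
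$\{U\le s_j\}$. Let $\delta>0$. On the compact set $\{\delta\le U\le s_j\}$, the
function $\lambda$ is bounded and $\|\theta_\mu\|$ has a positive lower bound. For
large $t$, therefore, $\dot U$ is at most a negative constant on this set. Hence
$U(g(t))\le\delta$ eventually. Every zero of $U$ is a critical point and so equals
$g_e$. By properness $g(t)\to g_e$, and \eqref{first} gives $\xi\to0$.
\end{proof}

\begin{remark}\rm
The theorem contains \cite[Theorem 2.3]{CJ2}. There $G=\R^r$ and
$\theta_\mu=dU_\mu$, the function $U_\mu$ is minimal at $x_e$, and
$\|dU_\mu\|\ge\epsilon$ outside a ball of some radius $R$ about $x_e$. Unit-speed
steepest descent from any exterior point $x$ must reach this ball, so
$U_\mu(x)-U_\mu(x_e)\ge\epsilon(\|x-x_e\|-R)$. We may thus take $\lambda=1$ and
$U=U_\mu-U_\mu(x_e)$.
\end{remark}

\subsection{Characterization of Self-Recovering Damping}

For a linear function $\ell:\R^r\to\R$, put $\rho(x)=1+\ell(x)$ and define
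\[
G_\ell=\{x\in\R^r:\rho(x)>0\},\qquad x\cdot x'=\rho(x')\,x+x' .
\]
This is a simply connected Lie group with identity $0$. Its translates and bracket
are
\begin{equation}\label{model}
x\eta=\eta+\ell(\eta)x,\qquad \eta x=\rho(x)\eta,\qquad
[\zeta,\eta]=\ell(\eta)\zeta-\ell(\zeta)\eta .
\end{equation}
For $\ell=0$ it is $\R^r$. For $\ell\ne0$ it is isomorphic to the group of maps
$z\mapsto az+b$ of $\R^{r-1}$, with $a>0$ a scalar and $b\in\R^{r-1}$. We write
$|\cdot|$ for the Euclidean norm on $\R^r$.

\begin{theorem}[Characterization of Self-Recovery]\label{thm:main}
Let $k$ be a $C^1$ damping on a connected Lie group $G$. The following are
equivalent.
\begin{itemize}
\item[(i)] The damping $k$ is self-recovering.
\item[(ii)] There are $\ell$ and an isomorphism $\wG\cong G_\ell$ under which
\[
k=\rho^{-1}D^2U
\]
for a strictly convex $C^3$ function $U$ on the convex set $G_\ell$.
\end{itemize}
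Under (ii) one may take $h=dU$. Every solution with admissible $y$ on a level
$\mu=dU(x_e)$, $x_e\in G_\ell$, then exists for all $t\geq0$ and satisfies
$x(t)\to x_e$ and $\xi(t)\to0$.

In particular, a damping matrix on $\R^r$ is self-recovering if and only if it is the
Hessian of a strictly convex function.
\end{theorem}

For $\ell=0$, the convergence under (ii) also follows from \cite{CJ2}. For
$\ell\neq0$, the sublevel sets of the Lyapunov function need not be compact, and the
main task is to keep the motion away from the boundary $\rho=0$.

\begin{proof}[Proof of (ii)$\Rightarrow$(i)]
By \eqref{model}, $\langle\kappa(v),\eta\rangle=D^2U(\eta,v)$, so $\kappa=dh$ with
$h=dU$. It suffices to prove the assertion about the level $\mu=dU(x_e)$, since a
motion from rest has $x_e=x(0)$. Put
\[
W(x)=U(x)-U(x_e)-\langle\mu,x-x_e\rangle\geq0,\qquad \theta=\theta_\mu=dW/\rho .
\]

\emph{Step 1: estimates.} By strict convexity, for each $\delta>0$ there is
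$b_\delta>0$ such that
\begin{equation}\label{growth}
W(x)\ge b_\delta|x-x_e|\qquad\text{if } x\in G_\ell,\ |x-x_e|\ge\delta .
\end{equation}
Hence the sublevel sets of $W$ are bounded in $\R^r$, and $\rho\le C(1+W)$. For
$v=x-x_e$, formula \eqref{model} gives $\rho(x)v=x\eta$ with
$\eta=\rho(x_e)v-\ell(v)x_e$. Thus
$W(x)\le dW(v)=\theta(x\eta)\le C\|\theta\||v|$, and
\begin{equation}\label{lower}
\|\theta\|\ge b_\delta/C\qquad\text{if }|x-x_e|\ge\delta .
\end{equation}
Along a solution we have $\dot\rho=\rho\,\ell(\xi)$, so \eqref{descent} gives
\begin{equation}\label{two}
\dot W\le\rho\bigl(-c_4\|\theta\|^2+c_5\|w\|^2\bigr),\qquad
|\dot\rho|\le C\rho(\|\theta\|+\|w\|).
\end{equation}

\emph{Step 2: no escape to the boundary.} We show that a solution on $[0,T)$,
$T\le\infty$, cannot satisfy all of
\begin{equation}\label{escape}
\sup_{t<T}|x(t)|<\infty,\qquad \int_0^T\rho\|\theta\|^2dt<\infty,\qquad
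\lim_{t\to T}\rho(x(t))=0 .
\end{equation}
Suppose that it does, and consider only $t$ near $T$. By \eqref{lower},
$\|\theta\|\ge\epsilon>0$. Since $w$ is bounded,
\[
|\dot\rho|\le C_1\rho\|\theta\|\le C_2\rho\|\theta\|^2 .
\]
The function $F(t)=\int_t^T\rho\|\theta\|^2$ is positive and decreasing, and
integration gives $\rho\le C_2F$. Moreover,
\[
\int_t^T\rho\|w\|^2=o(F(t))\qquad(t\to T).
\]
If $T=\infty$, this holds because $w\to0$ and $\|\theta\|\ge\epsilon$. If $T<\infty$,
the integral is at most $C_2F(t)(T-t)\sup\|w\|^2$. By \eqref{two} and $W\geq0$, the
function $W(x(t))$ therefore has a limit $W_T\geq0$, and for $t$ near $T$,
\begin{equation}\label{gap}
W(x(t))-W_T\ge\tfrac12c_4F(t).
\end{equation}

We next prove that
\begin{equation}\label{small}
W(x(t))-W_T=o(\rho\|\theta\|)\qquad(t\to T).
\end{equation}
Take any $t_n\to T$, and pass to a subsequence along which $x_n=x(t_n)$ converges to
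some $x_*\in\R^r$. Then $\rho(x_*)=0$. For $0<\tau\le1$, the point
$z_\tau=(1-\tau)x_*+\tau x_e$ lies in $G_\ell$, and convexity gives
\[
W(z_\tau)=\lim_{n\to\infty}W\bigl((1-\tau)x_n+\tau x_e\bigr)\le(1-\tau)W_T\le W_T .
\]
Set $\tau_n=\rho(x_n)/\rho(x_e)$ and $v_n=x_n-z_{\tau_n}$. Then $v_n\to0$ and
$\ell(v_n)=0$, so the left translate of $v_n$ to $x_n$ is $v_n$ itself. By convexity
again,
\[
W(x_n)-W_T\le W(x_n)-W(z_{\tau_n})\le dW_{x_n}(v_n)
\le C\rho(x_n)\|\theta_{x_n}\|\,|v_n| .
\]
This proves \eqref{small}.

By \eqref{gap} and \eqref{small}, $2C_1F\le\rho\|\theta\|$ near $T$. Hence
\[
\frac{\dot F}{F}=-\frac{\rho\|\theta\|^2}{F}\le-2C_1\|\theta\|
\le\frac{2\dot\rho}{\rho},
\]
so $F/\rho^2$ is nonincreasing. It follows that $\rho\le C_2F\le C_3\rho^2$, which
contradicts $\rho\to0$.

\emph{Step 3: global existence.} Suppose that a maximal solution ends at $T<\infty$.
By \eqref{two}, $\dot W\le C(1+W)$, so $W$, $x$ and $\rho$ are bounded. Integrating
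\eqref{two} gives $\int_0^T\rho\|\theta\|^2<\infty$. Since
$|\dot\rho|\le C\rho(1+\|\theta\|^2)$, the function $\rho$ has a limit at $T$. The
limit is positive by Step 2. Thus $x$ stays in a compact subset of $G_\ell$, contrary
to maximality.

\emph{Step 4: convergence.} Fix $\delta>0$. By \eqref{lower}, $\|\theta\|$ has a
positive lower bound on $\{W\ge\delta\}$. Hence there is $t_0$ such that
\[
\dot W\le-\tfrac12c_4\rho\|\theta\|^2\qquad
\text{whenever }t\ge t_0\text{ and }W\ge\delta .
\]
Suppose that $W\ge\delta$ for all $t\ge t_0$. Then $x$ is bounded and
$\rho\|\theta\|^2$ is integrable. So are $\rho$ and $\dot\rho$, whence $\rho\to0$.
This is \eqref{escape} with $T=\infty$, which is impossible. The solution therefore
enters $\{W<\delta\}$ after $t_0$, and it then stays in $\{W\le\delta\}$. Thus
$W\to0$. Now \eqref{growth} gives $x\to x_e$, and \eqref{first} gives $\xi\to0$.
\end{proof}

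\begin{proof}[Proof of (i)$\Rightarrow$(ii)]
Fully coupled systems exist, so Lemma~\ref{lem:closed} shows that $\kappa=dh$ with
$h$ locally injective and open. In Steps 1--4, fix $g_0\in\wG$ and put $\mu=h(g_0)$
and $\theta=\theta_\mu$.

\emph{Step 1: test motions.} Let $I(t)$, $t\ge1$, be a bounded and uniformly positive
definite $C^2$ family of symmetric matrices. We claim that every maximal solution of
\begin{equation}\label{test}
I(t)\xi=-f_\mu(g),\qquad t\ge1,
\end{equation}
exists for all $t\geq1$ and converges to a point of $\wG$ with the same image in $G$
as $g_0$.

Extend the solution back to $t=0$ as a $C^3$ curve equal to $g_0$ near $0$. Extend $I$
as a positive definite $C^2$ family that is constant near $0$. Then
$w=-f_\mu(g)-I\xi$ is $C^2$ and vanishes near $0$ and for $t\ge1$. We realize these
data by a system. Take the Euclidean space $S=\R\times\fg^*$, with $y=(s,v)$, and the
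maneuver
\[
s(t)=\log(1+t^2),\qquad v(t)=\int_0^tw .
\]
Let the inertia at $(s,v)$ be $I(\sqrt{e^s-1})$ for $s>0$ and $I(0)$ for $s\le0$. Let
$B\dot y=\dot v$ and $V=0$, and let $m$ be a large multiple of the Euclidean metric.
This system satisfies A1), and the extended curve is its motion from rest at $g_0$.
By (i), the motion is global and its image in $G$ converges to the image of $g_0$. A
lift of a convergent curve converges, so the claim follows.

\emph{Step 2: there is no closed transversal.} Suppose that $\gamma$ is a smooth
periodic curve along which $\theta(\dot\gamma)$ never vanishes. Orient it so that
$\theta(\dot\gamma)<0$. With $\xi=\gamma^{-1}\dot\gamma$ and $p=-f_\mu(\gamma)$, we
have $\langle p,\xi\rangle>0$. The matrix
\[
I(t)=\frac{pp^T}{\langle p,\xi\rangle}+\Id-\frac{\xi\xi^T}{\|\xi\|^2}
\]
is periodic, $C^2$ and positive definite, and $I\xi=p$. So $\gamma$ is a nonconstant
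periodic solution of \eqref{test}, contrary to Step 1.

\emph{Step 3: $\theta\wedge d\theta=0$.} Suppose that this fails at some point. Choose
tangent vectors $u,v,n$ there with $\theta(u)=\theta(v)=0$, $d\theta(u,v)\ne0$ and
$\theta(n)=1$. In a chart centered at the point, write
\[
\theta_x(z)=\theta_{x=0}(z)+A(x,z)+O(|x|^2|z|),
\]
with $A$ bilinear. Put $c(t)=u\cos t+v\sin t$ and
$\gamma=\epsilon c-\frac12\epsilon^2A(c,c)\,n$. Then
\[
\theta(\dot\gamma)=\tfrac12\epsilon^2\bigl(A(c,\dot c)-A(\dot c,c)\bigr)+O(\epsilon^3)
=\tfrac12\epsilon^2d\theta(u,v)+O(\epsilon^3).
\]
For small $\epsilon$ this contradicts Step 2.

\emph{Step 4: $K_{g_0}$ has no eigenvalue with negative real part.} Take $I=\Id$ in
\eqref{test}. By Step 1, every trajectory of this $C^2$ vector field converges to an
equilibrium in the countable fiber of $\wG\to G$ through $g_0$. At each such
equilibrium the linearization is $-K_{g_0}$. Suppose that this matrix has an
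eigenvalue with positive real part. By the center-stable manifold theorem \cite{Sh},
the forward orbits that stay near such an equilibrium lie in a $C^1$ submanifold of
positive codimension. The set attracted to the equilibrium is then contained in
countably many preimages of this submanifold under the flow, and so has measure
zero. Countably many null sets cannot cover $\wG$.

\emph{Step 5: the group.} At each point, $\theta_\mu\wedge d\theta_\mu$ is a polynomial
in $\mu$ of degree at most two. By Step 3 it vanishes on the open set $h(\wG)$, so it
vanishes for all $\mu\in\fg^*$. Its quadratic part is $\omega_\mu\wedge d\omega_\mu$,
where $\omega_\mu$ is the right-invariant form equal to $\mu$ at the identity. There
$d\omega_\mu(\zeta,\eta)=\langle\mu,[\zeta,\eta]\rangle$. Hence every $\mu$ that
annihilates $\zeta$ and $\eta$ also annihilates $[\zeta,\eta]$, that is,
$[\zeta,\eta]\in\operatorname{span}(\zeta,\eta)$.

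If $r=1$, put $\ell=0$. If $r\ge2$ and $\zeta\ne0$, every nonzero vector of
$\fg/\R\zeta$ is an eigenvector of $\ad_\zeta$. So $\ad_\zeta$ acts there as the
scalar $-\ell(\zeta)$, where $\ell(\zeta)=-\tr(\ad_\zeta)/(r-1)$ is linear. By
antisymmetry the bracket is the one in \eqref{model}; compare \cite{Mi}. We may
therefore identify $\wG$ with $G_\ell$. With $\alpha=\langle h,dx\rangle$, we have
\[
\rho\,k(\eta,v)=\langle Dh\,v,\eta\rangle,\qquad
\rho\,\theta_\mu=\alpha-\langle\mu,dx\rangle .
\]
In particular, $K_x$ is congruent to $Dh(x)$. Step 4 holds at every point, so
$\det Dh\ge0$ everywhere.

\emph{Step 6: $Dh$ is symmetric.} There is nothing to prove if $r=1$. Since
$\theta_\mu\wedge d\theta_\mu=0$ is preserved under multiplication of $\theta_\mu$ by
$\rho$, we have $(\alpha-\langle\mu,dx\rangle)\wedge d\alpha=0$ for all $\mu$. Thus
$\langle\mu,dx\rangle\wedge d\alpha=0$ for all $\mu$, and $d\alpha=0$ if $r\ge3$.

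Let $r=2$, and suppose that $Dh$ is nonsymmetric on a nonempty open set. The image of
this set under $h$ is open. By Sard's theorem the set contains a point $x_0$ at which
$A=Dh(x_0)$ is invertible, and then $\det A>0$. Let $R$ be the rotation through
$\pi/2$. The matrix $RA$ has positive determinant and nonzero trace, so one of
$\pm RA$ is Hurwitz. Let $c(t)$ be a regular periodic parametrization of a level
ellipse of a strict quadratic Lyapunov function for it. Then $\dot c$ is never
parallel to $RAc$, so $\langle Ac,\dot c\rangle$ never vanishes. For $\mu=h(x_0)$ and
$\gamma=x_0+\epsilon c$,
\[
\rho\,\theta_\mu(\dot\gamma)=\epsilon^2\langle Ac,\dot c\rangle+O(\epsilon^3).
\]
For small $\epsilon$ this contradicts Step 2.

\emph{Step 7: convexity.} As $G_\ell$ is convex, $h=dU$ for a $C^3$ function $U$, and
$k=\rho^{-1}D^2U$. Each $K_x$ is now symmetric, hence positive semidefinite by Step 4.
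So $U$ is convex. If $U$ were affine on a segment, its gradient would be constant on
that segment, contrary to the local injectivity of $h$. Thus $U$ is strictly convex.

Finally, if $G=\R^r$, then Step 5 gives $\ell=0$ and the isomorphism is linear. This
proves the last sentence of the theorem.
\end{proof}

\subsection{Positive Damping Force: A Special Case}

Like the theorem of \cite{CJ2}, Theorem~\ref{thm:main} bounds the inertia but not its
rate of change, and Step 2 of the necessity proof uses this freedom. We now fix one
system and consider maneuvers that settle more smoothly. Call $k$ \emph{uniformly
positive} if $k(v,v)\ge c\|v\|^2$ for some $c>0$ and all tangent vectors $v$.

\begin{theorem}[Self-Recovery of a Given System]\label{thm:positive}
Let $k$ be uniformly positive, but not necessarily symmetric or bounded.
\begin{itemize}
\item[(a)] Suppose that $d\kappa=0$. Then $h:\wG\to\fg^*$ is a diffeomorphism. If $y$
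is admissible, $\frac{d}{dt}I(y(t))\to0$ and $\dot w(t)\to0$, then every solution
exists for all $t\geq0$ and satisfies $g(t)\to h^{-1}(\mu)$ and $\xi(t)\to0$, where
$\mu$ is its damping-added momentum.
\item[(b)] A fully coupled system recovers along every finite maneuver if and only if
$d\kappa=0$.
\end{itemize}
\end{theorem}
\begin{proof}
Put $E=\frac12\langle I\xi,\xi\rangle$. Evaluating \eqref{body} at $\eta=\xi$ gives
\begin{equation}\label{energy}
\dot E=-k(\dot g,\dot g)-\langle\dot w,\xi\rangle-\tfrac12\langle\dot I\xi,\xi\rangle
\le-\bigl(c-\tfrac12\|\dot I\|\bigr)\|\xi\|^2+\|\dot w\|\|\xi\| .
\end{equation}
So $\xi$ is bounded on bounded time intervals, and completeness of the metric gives
global existence. If $\dot I\to0$ and $\dot w\to0$, then \eqref{energy} gives
$\xi\to0$, and hence $p\to0$.

Fix any $\mu\in\fg^*$ and consider \eqref{first} with $I=\Id$ and $w=0$. By
\eqref{energy}, the trajectory through $g$ has speed at most
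$\|f_\mu(g)\|e^{-ct}$. It therefore converges to a zero of $f_\mu$ within distance
$\|f_\mu(g)\|/c$ of $g$. At each zero $g'$ the linearization $-K_{g'}$ is Hurwitz, so
the basin of $g'$ is open. These basins partition the connected manifold $\wG$.
Hence $f_\mu$ has exactly one zero, and $h$ is bijective. Its derivative is
invertible because $k$ is nondegenerate. We have also shown that
\[
\operatorname{dist}\bigl(g,h^{-1}(\mu)\bigr)\le\|f_\mu(g)\|/c\qquad(g\in\wG).
\]
Along the solution in (a), $\|f_\mu(g)\|=\|p\|\to0$, which proves (a). Part (b) follows
from (a) and Lemma~\ref{lem:closed}.
\end{proof}

A force derived from a Rayleigh dissipation function has symmetric $k$. The next
theorem identifies the groups on which such a force can satisfy $d\kappa=0$.

\begin{theorem}[Rayleigh Damping]\label{thm:rayleigh}
Let $G$ be simply connected.
\begin{itemize}
\item[(a)] There is a symmetric positive definite damping on $G$ with $d\kappa=0$ if
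and only if
\begin{equation}\label{list}
\fg\cong\mathfrak{sl}(2,\R)^{\oplus j}\oplus(\fa\ltimes\fn)
\end{equation}
for some $j\geq0$, where $\fa$ and $\fn$ are Abelian and $\fa$ acts on $\fn$ by real
diagonal matrices.
\item[(b)] Given a fully coupled system, there is a symmetric uniformly positive
damping under which it recovers along every finite maneuver if and only if
\eqref{list} holds with $j=0$.
\end{itemize}
\end{theorem}
\begin{proof}
\emph{Necessity in (a).} Let $X_u(g)=ug$ for $u\in\fg$, so that
$[X_u,X_v]=-X_{[u,v]}$. Write $(u,v)=k(X_u,X_v)$. The equation
$\langle d\kappa(X_u,X_v),z\rangle=0$ reads
\[
X_u(z,v)-X_v(z,u)+(z,[u,v])=0 .
\]
Sum this cyclically in $u,v,z$. The derivative terms cancel by symmetry. At the
identity we obtain an inner product on $\fg$ with
\begin{equation}\label{cyclic}
([u,v],z)+([v,z],u)+([z,u],v)=0 .
\end{equation}
The Lie algebras with such an inner product are classified in \cite{GGO,ABB}. For
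completeness we derive \eqref{list}.

Let $\fn$ be the nilradical. By \eqref{cyclic}, the center of $\fn$ is orthogonal to
$[\fn,\fn]$. These two spaces meet nontrivially unless $\fn$ is Abelian, so $\fn$ is
Abelian. Taking $v,z\in\fn$ in \eqref{cyclic} now shows that each $\ad_u|_{\fn}$ is
symmetric. A commutator of symmetric operators is skew. Hence these operators
commute and are simultaneously diagonalizable, and $[\fg,\fg]$ acts trivially on
$\fn$. Taking $u,v\in\fn^\perp$ and $z\in\fn$ shows that $\fn^\perp$ is a subalgebra.
It is isomorphic to the reductive algebra $\fg/\fn$, so it equals
$\mathfrak s\oplus\fa$ with $\mathfrak s$ semisimple and $\fa$ Abelian. As
$\mathfrak s\subset[\fg,\fg]$, we get $\fg=\mathfrak s\oplus(\fa\ltimes\fn)$.

On the standard basis of $\mathfrak{so}(3)$, the left side of \eqref{cyclic} is
positive. So $\fg$ contains no copy of $\mathfrak{so}(3)$. In a Cartan decomposition
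$\mathfrak k\oplus\mathfrak p$ of a simple factor of $\mathfrak s$, the compact algebra
$\mathfrak k$ is therefore Abelian and $\mathfrak p\neq0$. Since $\mathfrak k$ acts
faithfully and irreducibly on $\mathfrak p$ by skew operators \cite{He}, we have
$\dim\mathfrak p\le2$ and $\dim\mathfrak k\le1$. The factor is thus
$\mathfrak{sl}(2,\R)$.

\emph{Necessity in (b).} By Lemma~\ref{lem:closed} and the above, $\kappa=dh$ and
\eqref{list} holds. Suppose that $j>0$. Choose a nonzero elliptic element $\eta_0$ of
an $\mathfrak{sl}(2,\R)$ factor such that $z=\exp\eta_0$ is central. Its adjoint orbit
is unbounded, and $\exp\eta=z$ for every $\eta$ in that orbit. Integrating along
$\gamma(t)=\exp(t\eta)$ gives
\[
\langle h(z)-h(e),\eta\rangle=\int_0^1k(\dot\gamma,\dot\gamma)\,dt\ge c\|\eta\|^2 .
\]
This is impossible for large $\|\eta\|$.

\emph{Sufficiency.} If $k=\varphi^*k'$ for a homomorphism $\varphi$, then
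$\langle\kappa,\eta\rangle=\varphi^*\langle\kappa',\varphi_*\eta\rangle$. Closedness
therefore passes to pullbacks, and to sums of dampings on products. Positivity and
uniform positivity pass to products, and to pullbacks with $\varphi_*$ injective.

Choose a basis $n_1,\dots,n_q$ of $\fn$ with $[a,n_i]=\lambda_i(a)n_i$, and let
$\mathfrak{aff}(1)$ have basis $H,N$ with $[H,N]=N$. The map
\[
a+\sum_it_in_i\longmapsto\bigl(a,\ \lambda_1(a)H+t_1N,\ \dots,\ \lambda_q(a)H+t_qN\bigr)
\]
embeds $\fa\ltimes\fn$ in $\fa\oplus\mathfrak{aff}(1)^{\oplus q}$. It integrates to a
homomorphism of the simply connected groups. On the vector group $\fa$ we take a
constant positive damping. Two cases remain.

The group with Lie algebra $\mathfrak{aff}(1)$ is $G_\ell$ with $r=2$ and
$\ell(x)=x_1$. Take $k=\rho^{-1}D^2U$ with
\[
U=\rho\log\rho+x_2^2/\rho+(\rho^2+x_2^2)^2 .
\]
On $v=x\eta=(\rho\eta_1,\eta_2+x_2\eta_1)$, the Hessians of the first two terms equal
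$\rho\eta_1^2$ and $2\eta_2^2/\rho$. That of the third is at least
$4(\rho^2+x_2^2)|v|^2\geq4\rho^2\eta_2^2$. Hence
$k(v,v)\ge\eta_1^2+(2\rho^{-2}+4\rho)\eta_2^2\ge|\eta|^2$. Together with
Theorem~\ref{thm:positive}, this proves (b).

The universal cover of $SL(2,\R)$ acts on the projective line, with angle $\phi$ and
infinitesimal generators $v_\eta(\phi)\partial_\phi$. Fix three distinct points
$s_1,s_2,s_3$ of the line, and put $\phi_i(g)=g\cdot s_i$ and $k=\sum_id\phi_i^2$. Then
$\langle\kappa,\eta\rangle=\sum_iv_\eta(\phi_i)\,d\phi_i$ is closed. A nonzero
generator has at most two zeros, so $k$ is positive definite. This proves (a).
\end{proof}

\section{Examples}

\subsection{Planar Pendulum with Gimbal Actuators}

In the first example of \cite{CJ2}, a base slides in the plane $G=\R^2$ and carries a
pendulum with two actuated angles. The matrix $B$ is invertible when both angles
vanish, so the system is fully coupled. By Theorem~\ref{thm:positive}, a uniformly
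positive damping matrix gives recovery along all finite maneuvers exactly when
\[
\partial k_{\alpha\beta}/\partial x^\gamma=\partial k_{\alpha\gamma}/\partial x^\beta
\qquad\text{for all }\alpha,\beta,\gamma .
\]
Consider the two matrices
\[
k_1=\begin{pmatrix}3&b\\-b&3\end{pmatrix},\quad b\neq0,\qquad
k_2=\phi(x)\,\Id,\quad\inf\phi>0 .
\]
The pendulum recovers along all finite maneuvers under $k_1$, which is not covered by
\cite{CJ2}. Yet $k_1$ is not a Hessian, so by Theorem~\ref{thm:main} some other system
fails to recover along some maneuver. Under $k_2$, the pendulum recovers along all
finite maneuvers only if $\phi$ is constant.

The situation changes if the base may also rotate. The Lie algebra of $SE(2)$ is not
of the form \eqref{list}. By Lemma~\ref{lem:closed} and
Theorem~\ref{thm:rayleigh}(a), no symmetric positive definite damping makes a fully
coupled system on $SE(2)$ recover along all finite maneuvers.

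\subsection{Spacecraft with Internal Rotors}

Here $G=SO(3)$, the inertia $I$ is constant, and $B$ is a constant matrix whose
columns are parallel to the rotor axes. Suppose first that these axes span $\R^3$. If
the spacecraft recovered along all finite maneuvers, Lemma~\ref{lem:closed} would
give a continuous open map from the compact group $\wG=SU(2)$ into $\R^3$. There is
no such map. Thus \emph{no damping satisfying A3) makes this spacecraft recover along
all finite maneuvers}, whatever its sign and its dependence on the attitude.

Recovery also fails for a generic single rotor. Let $K_g=K$ be constant, symmetric
and positive definite, so that $\dot p=p\times\xi-K\xi$. Start from rest at the
identity and apply the input $\epsilon w(t)$, where $w$ is smooth with compact support
in $(0,\infty)$. By \eqref{energy}, $\xi=O(\epsilon e^{-\nu t})$ for some $\nu>0$.
Writing $g=\exp x$ and using variation of constants, we obtain, after decreasing
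$\nu$,
\[
\dot x=\epsilon\dot x_1+O(\epsilon^2e^{-\nu t}),\qquad
I\dot x_1+Kx_1=-w,\qquad x_1(0)=0 .
\]
Since $J$ vanishes at $t=0$ and at $t=\infty$, we have $\int_0^\infty gK\xi\,dt=0$.
The integrand is
\[
gK\xi=K\dot x-\tfrac12K(x\times\dot x)+x\times K\dot x+O(|x|^2|\dot x|).
\]
The curve $x_1$ is a loop. With its area vector
$a=\frac12\int_0^\infty x_1\times\dot x_1\,dt$, we have
$\int_0^\infty x_1\times K\dot x_1\,dt=((\tr K)\Id-K)a$. Therefore
\[
Kx(\infty)=\epsilon^2\bigl(2K-(\tr K)\Id\bigr)a+O(\epsilon^3).
\]
For a rotor with axis $b$, take $w=b\,\psi(\delta t)$, where $\psi\neq0$ is smooth with
compact support in $(0,\infty)$. Put $u_0=K^{-1}b$ and $u_1=K^{-1}Iu_0$. As a function
of $\tau=\delta t$, the curve $x_1$ equals $-u_0\psi+\delta u_1\psi'$ up to an error
that, together with its derivative, is $O(\delta^2e^{-\tau})$. Hence
\[
a=\delta\,(u_0\times u_1)\int_0^\infty(\psi')^2d\tau+O(\delta^2).
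\]
Suppose that $b$ is not an eigenvector of $IK^{-1}$ and that no eigenvalue of $K$ is
the sum of the other two. Choosing first $\delta$ and then $\epsilon$ small gives
$x(\infty)\ne0$, so the spacecraft does not return to its initial attitude.

\section{Conclusion and Future Work}

For linear damping that does not depend on the shape, self-recovery from all rest
positions and for all Lagrangians has been characterized on every connected Lie
group. It holds exactly for Hessians of strictly convex functions, divided by $\rho$,
on groups covered by some $G_\ell$. For one fully coupled system with uniformly
positive damping, recovery along all finite maneuvers is equivalent to $d\kappa=0$.
For symmetric damping this confines the Lie algebra to the family $\fa\ltimes\fn$
with real diagonal action. The spacecraft question raised in \cite{CJ2} has a
negative answer for three independent rotors, and also for a generic single rotor
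with constant body-fixed Rayleigh damping.

Some questions remain open. Theorem~\ref{thm:level} gives only a sufficient condition
for recovery to one prescribed position, and we have no general criterion for a given
system that is not fully coupled. On the universal cover of $SL(2,\R)$, symmetric
positive definite dampings with $d\kappa=0$ exist but are never uniformly positive.
We do not know whether they give recovery after arbitrarily large finite maneuvers.

\end{document}
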